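# Learning to Stop for Consistent LLM Answers: A Sharp Threshold at Factor Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistency queries an LLM repeatedly and returns its most frequent answer. Bayesian stopping makes this cheaper by using a prior on answer frequencies, but that prior has to be learned from past questions. We determine how many past questions are needed. Suppose the Bayes-optimal rule attains error $\delta$ with at most $B$ samples on average, and we want a learned rule with error $O(\delta)$ and at most $\rho$ times the optimal cost. The answer changes abruptly at $\rho=4$. For every $\rho>4$, it suffices to have $\delta^{-1-o(1)}\log\log(8B)$ unlabeled questions when the mode has probability bounded away from zero, and $\Omega(1/\delta)$ questions are necessary. For every $1<\rho<4$, the number required is $\exp(\tilde\Theta((B/\delta)^{1/3}))$. The prior is otherwise arbitrary, and we assume no bound on the number of answers or on the gap between the top two.

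## 1. Introduction

Self-Consistency (SC) improves the reasoning of Large Language Models (LLMs) by taking a plurality vote over sampled responses (Wang et al., 2022). Adaptive Self-Consistency (ASC) lowers its cost by ending the vote once a winner is clear (Aggarwal et al., 2023). How early the vote can end depends on the population of questions. Two agreeing responses may be enough on a dataset where the model is nearly deterministic, and may mean little on another.

Huang, Ma and Zhou (2026) formalize this with a hyper-prior on the sorted answer probabilities, which we call the *shape* of a question. When the shape is known, they show that the top two counts ($L=3$ in their aggregation scheme) give the same stopping rate as the exact posterior as $\delta\to0$. They also compute the rate for a known finite list of shapes containing the true one. In their experiments, this list is built from past questions.

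A new question, however, need not have the shape of any past question, and near ties can dominate the average cost. Huang, Ma and Zhou list the cold-start problem and the effect of an inaccurate prior as open issues. Behind both is one question: **how much history is needed to stop almost as well as the Bayes-optimal rule?** Our contributions are as follows.

**(i) Efficient Learning above Factor Four.** We give a learner that comes within a factor $4+\varepsilon$ of the Bayes-optimal cost, with error $O_\varepsilon(\delta)$, for every hyper-prior. It uses no ground-truth answers and computes no posterior. If the mode has at least constant probability, it uses a nearly optimal number of past questions (Theorem 3.2).

**(ii) An Exponential Barrier below Factor Four.** Reaching factor $4-\varepsilon$ takes $\exp(\Omega((B/\delta)^{1/3}))$ past questions, where $B$ bounds the optimal cost. This holds even if past shapes are revealed exactly and the error may be any constant multiple of $\delta$ (Theorem 4.1). The same barrier applies to $L$-aggregated rules that know the hyper-prior, unless $L$ is polynomially large (Corollary 4.2).

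**(iii) A Matching Bound for the Empirical Hyper-Prior.** With $\exp(\tilde O((B/\delta)^{1/3}))$ past shapes, optimizing against their empirical distribution gives factor $1+\varepsilon$ (Theorem 4.3).

Thus factor $3.99$ is essentially as hard to learn as factor $1.01$, while factor $4.01$ is essentially as easy as any larger constant. The learner also shows where history is useful. It consults history only until the leader has $O(\log(1/\delta))$ votes. After that, it needs only the top two counts and one learned number, the budget.

### 1.1 Related Literature

Prior-free mode identification was studied by Shah et al. (2020) and Jain et al. (2022), and for LLMs by Feng et al. (2025) and Ota et al. (2026). Huang, Zhang, Ma, Zhou and Zhou (2026) obtain the optimal prior-free rate under richer feedback. Closer to our question, Liu et al. (2026) estimate a distribution over difficulty levels from training questions and use it for one-shot budget allocation. Li et al. (2021) learn a binary class prior for sequential crowdsourcing. To our knowledge, the history needed to compete with all sequential rules under an arbitrary hyper-prior has not been determined before.

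Several ingredients are classical. For one fixed pair of close hypotheses, a factor four is the familiar gain from knowing the gap. It is also the limit, as $p_2\to p_1$, of the ratio between the prior-free and known-prior rates in Huang, Ma and Zhou (2026). That ratio is unbounded as $p_2\to0$, and it does not account for learning from past questions.

Our decreasing threshold follows Lai (1988), and Abraham et al. (2014) use a related square-root rule for votes. Jang et al. (2024) show that Bayesian identification must give up on near ties. Label-swapping arguments go back to Bechhofer, Kiefer and Sobel (1968), and backward induction on sampled paths follows Longstaff and Schwartz (2001). The exponent $1/3$ comes from the number of distinguishable shapes, identified by Acharya et al. (2012, 2013). We use their redundancy bound in Theorem 4.3.

### 1.2 Organization

Section 2 sets up the model and states the threshold. Sections 3 and 4 treat its two sides. Appendix A proves the main results, using four lemmas proved in Appendix B.

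## 2. Optimal Stopping under an Unknown Hyper-Prior

### 2.1 Model Formulation

A question has answers $a_1,\dots,a_K$ and a shape $\pi=(p_1,\dots,p_K)$, where $p_1>p_2\ge\dots\ge p_K>0$. The number $K\ge1$ may vary with the question. The LLM produces IID samples from $\pi$. A *hyper-prior* $\Pi$ is any probability distribution on shapes.

**Observation Model.** We see only which samples are equal to one another, which we call the *pattern*. After $n$ samples, $n_1\ge n_2\ge\cdots$ are the sorted counts, padded with zeros, and $\mathcal C_n$ denotes this list. A *leader* is an answer with count $n_1$. We write $N_j$ for the count of $a_j$.

**Stopping Rule.** A *rule* is a possibly randomized procedure that observes the pattern and stops after an almost surely finite number $T\ge1$ of samples. It returns an observed answer or abstains. Abstention counts as an error. Define
$$\tau_\pi=\mathbb E_\pi[T],\qquad \alpha_\pi=\mathbb P_\pi(\text{output}\ne a_1),\qquad \mathrm{Cost}=\mathbb E_\Pi[\tau_\pi],\qquad \mathrm{Err}=\mathbb E_\Pi[\alpha_\pi].$$
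The benchmark is the Bayes-optimal cost
$$\mathrm{OPT}(\Pi,\delta)=\inf\{\mathrm{Cost}:\ \mathrm{Err}\le\delta\}.$$
The infimum is over all rules. In particular, it includes every exact or aggregated posterior-threshold rule at level $1-\delta$.

**Learning Model.** Let $\mathcal P(B,\delta,\beta)$ be the class of hyper-priors with $\mathrm{OPT}(\Pi,\delta)\le B$ and $p_1\ge\beta$ almost surely. Taking $\beta=0$ leaves the shapes unrestricted.

A *learner* knows $(B,\delta,\beta)$, receives $M$ past questions drawn IID from $\Pi$, and outputs a rule. With *exact access*, it is told their shapes. With *sample access*, it can only query the LLM on them. It is *$(\rho,C)$-competitive* on a class if, for every $\Pi$ in the class, with probability at least $2/3$ its rule satisfies
$$\mathrm{Cost}\le\rho\cdot\mathrm{OPT}(\Pi,\delta),\qquad \mathrm{Err}\le C\delta .$$
Let $M^\star$ be the least $M$ for which a learner with exact access is $(\rho,C)$-competitive on $\mathcal P(B,\delta,\beta)$.

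### 2.2 The Threshold

**Theorem 2.1 (Threshold at Factor Four).** *Fix $\beta\in(0,2/5]$. The following hold for all $B\ge B_0$ and $\delta\le\delta_0$, where $B_0$, $\delta_0$ and the implied constants depend only on $(\rho,C,\beta)$.*

- *For $\rho>4$: there is $C(\rho)$ such that, for every $C\ge C(\rho)$,*
$$\Omega(1/\delta)\ \le\ M^\star\ \le\ \frac1\delta\, e^{O(\sqrt{\log(1/\delta)})}\log\log(8B).$$
- *For $1<\rho<4$: for every $C>1$,*
$$M^\star=\exp\Big(\tilde\Theta\big((B/\delta)^{1/3}\big)\Big).$$

*For $\beta=0$ the same statements hold, with the upper bound for $\rho>4$ replaced by $(B/\delta)^{O(\log(1/\delta))}$.*

Here $\tilde\Theta$ hides powers of $\log(B/\delta)$. Even with no restriction on shapes, the dependence on $B$ at fixed $\delta$ is at most polynomial above four and stretched exponential below four.

**Remark 2.2.** Running the learner at level $\delta/C$ gives error at most $\delta$, with cost compared to $\mathrm{OPT}(\Pi,\delta/C)$. This changes only lower-order terms when $\mathrm{OPT}$ is asymptotic to a multiple of $\log(1/\delta)$. It can matter when near ties are common. The lower bound below four holds for every $C$.

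## 3. Efficient Learning Scheme above Factor Four

Fix $\eta\le1/100$ with $1/\eta$ an integer. Put
$$\ell_*=100/\eta^3,\qquad k_0=\lceil4\eta^{-2}\log(1/\delta)\rceil,$$
and assume for now that $\delta\le e^{-\ell_*}$. Terms written $O(\eta)$ have absolute constants.

### 3.1 A Top-Two Rule

Given a budget $b\ge1$, define
$$D=\eta b/\delta,\qquad t_i=\eta b(1+\eta)^i,\qquad \ell_i=\log(D/t_i),$$
and let $J$ be the last index with $\ell_J\ge\ell_*$. The procedure $U_b$ draws a sample at each ring of a simulated rate-one Poisson clock. It stops at the first of the times $t_0,\dots,t_J$ at which
$$n_1\ge1\quad\text{and}\quad n_1-n_2\ge2\sqrt{\ell_i\,n_1},\tag{1}$$
or at $t_J$ if there is no such time. It returns a uniformly random leader, and abstains if it has drawn no sample. By optional stopping, its expected number of samples equals its expected clock time.

**Proposition 3.1 (Comparison with Every Rule).** *There are constants $w_1=4+O(\eta)\le5$ and $C_0=C_0(\eta)$ with the following property. Take any shape $\pi$ and any rule, and put $R_\pi=\tau_\pi+2D\alpha_\pi$. On $\pi$, the procedure $U_b$ has error at most $C_0R_\pi/D$ and expected number of samples*
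$$g_\pi\le\min\big\{D,\ w_1\max(R_\pi,\ \eta b,\ k_0/p_1)\big\}.\tag{2}$$

The following heuristic explains the constant. Suppose the mode has expected count $\mu$, and its lead over a close challenger has mean $\Delta$ and realized value $Y$. A rule that knows the shape needs a log-likelihood ratio $Y\Delta/\mu\ge\ell$. Quadrupling time multiplies means by four and fluctuations by two. The lead becomes
$$2(\Delta+Y)\ge4\sqrt{\Delta Y}\ge2\sqrt{\ell\cdot4\mu},$$
which is the test (1). Lemma A.3 makes this rigorous for any number of challengers at once.

### 3.2 Algorithm Design and Computational Issues

The term $k_0/p_1$ in (2) is too large on easy questions, where the Bayes-optimal rule may use one sample. We remove it by learning a short first stage. Put
$$k=k_0\,\eta^{-2/\eta},\qquad H=\lceil\min(b/\delta,\ k/\beta)\rceil,$$
with $k/0=\infty$. A *state* is a list $\mathcal C_n$ with $1\le n\le H$ and $n_1\le k$. A *table* assigns one of three actions to each state:

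- *continue*, which is allowed only if $n<H$ and $n_1<k$;
- *stop*, and return a uniformly random leader;
- *delegate*, that is, run $U_b$ on fresh samples and return its output.

**Training without Labels.** For each past question we form a *record* with three parts, independent given the question. The first is a sample path, run until $n=H$ or $n_1=k$, with a uniformly random leader drawn at each step. The second is a run of $U_b$, with output $\hat a$ and clock time $\sigma$. The third is another run of $U_b$, whose output $\hat a'$ serves as a reference.

Let $\kappa=\eta/(1+4C_0/\eta)$. If a table leaves the path after $n$ samples, its loss on the record is
$$\begin{cases}n/b+(\kappa/\delta)\,\mathbf 1\{\text{leader}\ne\hat a'\}&\text{if it stops},\\ (n+\sigma)/b+(\kappa/\delta)\,\mathbf 1\{\hat a\ne\hat a'\}&\text{if it delegates}.\end{cases}\tag{3}$$
An abstention on either side counts as a disagreement. The loss lies in $[0,4/\delta]$.

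**Algorithm 1.** For $b=1,\ 1+\eta,\ (1+\eta)^2,\dots$, while $b\le(1+\eta)B$:

1. Form one record for each of the $M$ past questions.
2. Process the states in decreasing order of $n$. At each state, choose the action with the least total loss over the records that visit it, using the actions already chosen at later states. Delegate at unvisited states.
3. If the resulting table has average loss at most $4+\varepsilon/2$, output it and halt.

If no budget is accepted, report failure.

Only visited states need to be stored. Each past question is queried $O(B/(\eta\delta))$ times in expectation. For fixed $\eta$, the expected running time is polynomial in $M$, $B$ and $1/\delta$.

### 3.3 Statistical Guarantees

Let $S$ bound the number of states that can occur, for every budget in Algorithm 1. A state is an integer partition, and $n$ has at most $e^{3\sqrt n}$ partitions. We may therefore take
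$$S=\begin{cases}e^{O_\eta(\sqrt{\log(1/\delta)/\beta})}&\text{if }\beta>0,\\ (k+1)^K&\text{if every shape has at most }K\text{ answers},\\ (2B/\delta+2)^k&\text{always}.\end{cases}\tag{4}$$

**Theorem 3.2 (Factor $4+\varepsilon$ from Unlabeled Questions).** *For every $\varepsilon\in(0,1)$ there are $\eta$ and $C$ such that the following holds. Let $\delta\le e^{-\ell_*}$, $\nu\in(0,1)$, $\Pi\in\mathcal P(B,\delta,\beta)$, and*
$$M\ge\frac{C\,S^3}{\delta}\,\log\frac{\log(8B)}{\nu}.$$
*With probability at least $1-\nu$, Algorithm 1, using only sample access, outputs a rule with*
$$\mathrm{Cost}\le(4+\varepsilon)\,\mathrm{OPT}(\Pi,\delta),\qquad\mathrm{Err}\le C\delta.$$

For $\delta>e^{-\ell_*}$, the one-sample rule gives the same conclusion once $C\ge e^{\ell_*}$.

**Remark 3.3.** The proof of the error bound for an accepted table does not use $\Pi\in\mathcal P(B,\delta,\beta)$. Misspecifying $B$ or $\beta$ can cause a reported failure or a higher cost, but an accepted table still has error at most $C\delta$, outside an event of probability $\nu$.

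**Proposition 3.4 (History Is Necessary).** *Fix $\rho,C\ge1$ and $\beta\le2/3$. For $B\ge B_0(\rho,C)$ and $\delta\le\delta_0(\rho,C)$, we have $M^\star=\Omega(1/\delta)$.*

## 4. Learning below Factor Four

### 4.1 Lower Bound

To beat four on a hard question, a rule must know the gap between the top two answers in advance. The Bayes-optimal rule can sometimes read this gap from the frequencies of the other answers. A learner can do so only if it has met a similar tail before, and there are exponentially many distinguishable tails.

**Theorem 4.1 (Exponential Barrier).** *For every $\varepsilon\in(0,1)$ and $C\ge1$ there are $c,c',B_0,\delta_0>0$ such that the following hold for $B\ge B_0$ and $\delta\le\delta_0$.*

- *Let $K\ge4$ satisfy $K^3\le cB/\delta$. Suppose a learner with exact access is $(4-\varepsilon,C)$-competitive on the members of $\mathcal P(B,\delta,2/5)$ whose shapes have at most $K$ answers. Then*
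$$M\ge\Big(\frac{cB}{\delta K^3}\Big)^{(K-3)/2}.$$
- *If it is $(4-\varepsilon,C)$-competitive on all of $\mathcal P(B,\delta,2/5)$, then $M\ge\exp(c'(B/\delta)^{1/3})$.*

Call a rule *$L$-aggregated* if its decision to stop is a deterministic function of $(n,n_1,\dots,n_{L-1})$ and it returns a uniformly random leader.

**Corollary 4.2 (Limits of Aggregation).** *For every $\varepsilon\in(0,1)$ and $C\ge1$ there is $c>0$ such that the following holds for all large $B$ and small $\delta$. For some $\Pi\in\mathcal P(B,\delta,2/5)$, every $L$-aggregated rule with $L\le c(B/\delta)^{1/3}/\log(B/\delta)$ and $\mathrm{Err}\le C\delta$ has $\mathrm{Cost}>(4-\varepsilon)B$.*

### 4.2 Performance of the Empirical Hyper-Prior

**Theorem 4.3 (Factor $1+\varepsilon$).** *For every $\varepsilon\in(0,1)$, a learner with exact access is $(1+\varepsilon,1+\varepsilon)$-competitive on $\mathcal P(B,\delta,0)$ with $M=\exp(\tilde O_\varepsilon((B/\delta)^{1/3}))$.*

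This learner uses the uniform distribution on past shapes as its hyper-prior, as Huang, Ma and Zhou (2026) propose. It then optimizes over all rules with a fixed horizon. We do not claim that this optimization is efficient.

## 5. Conclusion

The history needed to learn Bayesian stopping jumps from nearly linear in $1/\delta$ to stretched exponential at cost factor four. Above four, a short learned stage followed by a top-two rule is enough.

The result has four limitations. (i) Our $C(4+\varepsilon)$ is $\exp(\mathrm{poly}(1/\varepsilon))$, and the constants in (4) are large. We have not tuned the algorithm or tested it empirically. (ii) The case $\rho=4$ is open. (iii) For $\beta=0$ and $\rho>4$, our upper and lower bounds do not match. (iv) The target is the mode, which need not be the correct answer.

## References

- Abraham, I., Alonso, O., Kandylas, V., Patel, R., Shelford, S., and Slivkins, A. How many workers to ask? Adaptive exploration for collecting high quality labels. arXiv:1411.0149, 2014.
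- Acharya, J., Das, H., and Orlitsky, A. Tight bounds on profile redundancy and distinguishability. *NeurIPS*, 2012.
- Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., and Suresh, A. T. Tight bounds for universal compression of large alphabets. *ISIT*, 2013.
- Aggarwal, P., Madaan, A., Yang, Y., and Mausam. Let's sample step by step: Adaptive-consistency for efficient reasoning and coding with LLMs. *EMNLP*, 2023.
- Bechhofer, R. E., Kiefer, J., and Sobel, M. *Sequential Identification and Ranking Procedures*. University of Chicago Press, 1968.
- Feng, A., et al. Optimal self-consistency for efficient reasoning with large language models. arXiv:2511.12309, 2025.
- Huang, J., Ma, W., and Zhou, Z. Optimal Bayesian stopping for efficient inference of consistent LLM answers. *ICML*, 2026. arXiv:2602.05395.
- Huang, J., Zhang, Y., Ma, W., Zhou, W., and Zhou, Z. Adaptive self-consistency: From black-box sampling to distribution-valued feedback. arXiv:2609.38931, 2026.
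- Jain, S. A., et al. PAC mode estimation using PPR martingale confidence sequences. *AISTATS*, 2022.
- Jang, K., Komiyama, J., and Yamazaki, K. Fixed confidence best arm identification in the Bayesian setting. *NeurIPS*, 2024.
- Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.
- Lai, T. L. Nearly optimal sequential tests of composite hypotheses. *Annals of Statistics*, 16, 1988.
- Li, X., Chen, Y., Chen, X., Liu, J., and Ying, Z. Optimal stopping and worker selection in crowdsourcing: An adaptive sequential probability ratio test framework. *Statistica Sinica*, 2021. arXiv:1708.08374.
- Liu, Z., et al. PETS: A principled framework towards optimal trajectory allocation for efficient test-time self-consistency. arXiv:2602.16745, 2026.
- Longstaff, F. A., and Schwartz, E. S. Valuing American options by simulation: A simple least-squares approach. *Review of Financial Studies*, 14, 2001.
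- Ota, H., Iwase, N., Ichihara, Y., Komiyama, J., and Imaizumi, M. CITE: Anytime-valid statistical inference in LLM self-consistency. arXiv:2605.05873, 2026.
- Shah, D., Choudhury, T., Karamchandani, N., and Gopalan, A. Sequential mode estimation with oracle queries. *AAAI*, 2020.
- Wang, X., et al. Self-consistency improves chain of thought reasoning in language models. arXiv:2203.11171, 2022.

## A. Appendix: Proof of Main Results

When samples arrive on a rate-one Poisson clock, the counts $N_j(t)$ are independent Poisson processes with rates $p_j$. Put $\theta_j=\log(p_1/p_j)$, and define the events
$$\mathcal E(t,\ell)=\big\{(N_1(t)-N_j(t))\,\theta_j\ge\ell\ \text{ for all }j\ge2\big\},$$
$$\mathcal W(t,\ell)=\Big\{N_1(t)\ge1,\ \ N_1(t)-\max_{j\ge2}N_j(t)\ge2\sqrt{\ell N_1(t)}\Big\}.$$
An empty maximum is zero. The next four lemmas hold for every shape and are proved in Appendix B.

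**Lemma A.1.** *(a) Replacing a rule's output by a uniformly random leader does not increase $\alpha_\pi$. (b) If a pattern-based procedure always returns a leader or abstains, then it returns $a_1$ with at least the probability of any other answer.*

**Lemma A.2.** *For any rule, $t>0$ and $\ell\ge0$, we have $\mathbb P(\mathcal E(t,\ell)^c)\le\tau_\pi/t+2e^\ell\alpha_\pi$.*

**Lemma A.3.** *Let $w_0=\big(\frac{2+2\eta}{1-2\eta}\big)^2$. Suppose $\ell\ge\ell_*$, $tp_1\ge4\ell/\eta^2$ and $\mathbb P(\mathcal E(t,\ell))\ge\eta$. Then $\mathbb P(\mathcal W(wt,\ell)^c)\le\eta e^{-w}$ for all $w\ge w_0$.*

**Lemma A.4.** *For $\ell\ge1$, at any fixed clock time,*
$$\mathbb P\big(n_1\ge1,\ n_1-n_2\ge2\sqrt{\ell n_1},\ \text{the leader is not }a_1\big)\le6e^{-\ell}\,\mathbb P\big(\text{some }a_j\ne a_1\text{ is the unique leader}\big).$$

### Proof of Proposition 3.1

We use two facts about the geometric grid. For every $t>0$,
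$$\sum_{i:\,t_i\le t}t_i\le\frac{2t}\eta,\qquad \sum_it_ie^{-t_i/t}\le\frac{1+\eta}\eta\int_0^\infty e^{-s/t}\,ds\le\frac{2t}\eta.\tag{5}$$

**Cost.** Clearly $g_\pi\le t_J\le D$. Put
$$t=\frac{\max(R_\pi,\eta b,k_0/p_1)}{1-\eta},\qquad w_1=\frac{(1+\eta)w_0+2\eta}{1-\eta}.$$
If $t>t_J$, then (2) is immediate. Otherwise $\ell=\log(D/t)$ lies in $[\ell_*,\log(1/\delta)]$, so $tp_1\ge k_0\ge4\ell/\eta^2$. Lemma A.2 gives $\mathbb P(\mathcal E(t,\ell)^c)\le R_\pi/t\le1-\eta$.

For $t_i\ge w_0t$ we have $\ell_i\le\ell$. By Lemma A.3, $U_b$ continues past such a $t_i$ with probability at most $\eta e^{-t_i/t}$. Since $t\ge t_0$ and $t_{i+1}-t_i=\eta t_i$, (5) gives
$$g_\pi\le(1+\eta)w_0t+\eta^2\sum_it_ie^{-t_i/t}\le\big((1+\eta)w_0+2\eta\big)t.$$
This proves (2).

**Error.** Let $f_i=\mathbb P\big(N_1(t_i)\le\max_{j\ge2}N_j(t_i)\big)$. We have $t_J\ge De^{-\ell_*}/2$. By Lemma A.4, the error of $U_b$ is at most
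$$\sum_{i\le J}\frac{6t_i}Df_i+f_J\le\frac{6+2e^{\ell_*}}D\sum_{i\le J}t_if_i .$$
Now put $t=8\ell_*R_\pi/\eta^2$. It suffices to show that $\sum_{i\le J}t_if_i\le12t/\eta$.

If $t>t_J$, this follows from (5). Otherwise $R_\pi\le D$, so $\alpha_\pi\le1/2$. A correct rule has seen $a_1$ at least once. Wald's identity therefore gives $p_1\tau_\pi\ge1/2$, and hence $tp_1\ge4\ell_*/\eta^2$. Also $e^{\ell_*}\le D/t$, so Lemma A.2 gives $\mathbb P(\mathcal E(t,\ell_*)^c)\le R_\pi/t\le1-\eta$.

By Lemma A.3, $f_i\le e^{-t_i/t}$ whenever $t_i\ge w_0t$. Then (5) bounds the sum by $(2w_0+2)t/\eta\le12t/\eta$. ∎

### Proof of Theorem 3.2

A *strategy* is like a table, except that its actions may be randomized and may depend on the whole pattern so far. Let $\mathrm{Dis}$ be its probability of disagreeing with the reference $\hat a'$. Its mean loss is
$$\mathcal L=\mathrm{Cost}/b+\kappa\,\mathrm{Dis}/\delta.$$

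**Step 1: Disagreement certifies the error.** We claim that every strategy satisfies
$$\mathrm{Err}\le\mathrm{Dis}\le\mathrm{Err}+\mathrm{Err}(U_b).\tag{6}$$
The right inequality is a union bound. For the left, fix a shape and let $P_j$ be the probability that the strategy returns $a_j$. Apply Lemma A.1(b) to its first stage, treating delegation as abstention, and separately to $U_b$. This gives $P_j\le P_1$ for all $j$. The reference is independent given the shape, so the probability of agreement is $\sum_jP_j\,\mathbb P_\pi(\hat a'=a_j)\le P_1$.

**Step 2: A good strategy exists.** Let $b^\circ$ be the grid budget in $(\mathrm{OPT},(1+\eta)\mathrm{OPT}]$, and work with $b=b^\circ$. Choose a benchmark rule with $\mathbb E_\Pi\tau_\pi\le b$ and $\mathbb E_\Pi\alpha_\pi\le\delta$. By Lemma A.1(a), we may assume that it returns a uniformly random leader. Put $R_\pi=\tau_\pi+2D\alpha_\pi$ and $x_\pi=D\alpha_\pi+2\eta\tau_\pi$. Then
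$$\mathbb E_\Pi R_\pi\le(1+2\eta)b,\qquad\mathbb E_\Pi x_\pi\le3\eta b.$$

For $h\in\{k_0\eta^{-2j}:1\le j\le1/\eta\}$, consider the following strategy. It follows the benchmark, but delegates if the benchmark would continue from a state with $n_1=h$ or $n=H$. Its first stage ends no later than the $h$-th appearance of $a_1$. The expected length of that stage is therefore at most $\min(R_\pi,h/p_1)$.

Let $q_\pi$ be its probability of delegating. On delegation, the benchmark either errs, or ends with $N_1\ge h$, or takes at least $H$ samples. Here we use that it returns a leader. Wald's identity and Markov's inequality give
$$q_\pi\le\alpha_\pi+\frac{p_1\tau_\pi}h+\frac{\tau_\pi}H .$$
Put $z_\pi=\min(\eta h/p_1,D)$. Since $p_1\ge\beta$ and $h\le k$, we have $H\ge z_\pi/\eta$. Hence
$$q_\pi z_\pi\le x_\pi.\tag{7}$$

Because $k_0\le\eta h$, (2) gives $g_\pi\le w_1R_\pi+5\eta b+5z_\pi$. If $p_1R_\pi\le\eta h$, it gives the stronger bound $g_\pi\le5\eta b+5z_\pi$. The strategy's cost on $\pi$ is at most $\min(R_\pi,h/p_1)+q_\pi g_\pi$. By (7), this is at most
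$$5\eta b+5x_\pi+\begin{cases}R_\pi&\text{if }p_1R_\pi\le\eta h,\\ (w_1+1)R_\pi&\text{if }\eta h<p_1R_\pi<h/\eta,\\ (w_1+\eta)R_\pi&\text{if }p_1R_\pi\ge h/\eta.\end{cases}$$
The $1/\eta$ intervals $(\eta h,h/\eta)$ are disjoint. So for some $h$, the middle case contributes at most an $\eta$ fraction of $\mathbb E_\Pi R_\pi$. For this $h$,
$$\mathrm{Cost}\le20\eta b+(w_1+2\eta)(1+2\eta)b=(4+O(\eta))\,b.$$

Proposition 3.1 gives $\mathrm{Err}(U_b)\le2C_0\delta/\eta$, and the strategy's error is at most $\delta+\mathrm{Err}(U_b)$. By (6), $\kappa\,\mathrm{Dis}/\delta\le\eta$. Thus its mean loss is
$$\mathcal L^\circ\le4+O(\eta).\tag{8}$$

**Step 3: Uniform concentration.** Fix a budget, a table $\varphi$ and a state $s$. Let $Y_{\varphi,s}$ be the loss (3) from following $\varphi$ from $s$ onward if the record's path visits $s$, and zero otherwise. The $n$ in (3) always counts from the start of the path. Let $F_\varphi(s)$ and $\hat F_\varphi(s)$ be the mean and empirical mean of $Y_{\varphi,s}$.

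Put $\xi=\eta/S$. Since $0\le Y_{\varphi,s}\le4/\delta$, Bernstein's inequality shows that
$$|\hat F_\varphi(s)-F_\varphi(s)|\le\xi F_\varphi(s)+\xi\tag{9}$$
fails with probability at most $2\exp(-M\delta\xi^2/12)$. There are $O(\log(8B)/\eta)$ budgets, each with at most $S3^S$ pairs $(\varphi,s)$. For large enough $C$, (9) therefore holds for all of them with probability at least $1-\nu$. We work on this event.

**Step 4: Backward induction finds a good table.** Two patterns with the same $\mathcal C_n$ differ by a permutation of the sample indices. Hence the conditional law of the shape and the labeled counts, given the pattern, depends only on $\mathcal C_n$. It follows that $(\mathcal C_n)$ is a Markov chain under $\Pi$. Also, the conditional mean losses of stopping and of delegating depend only on the current state.

Let $\hat\varphi$ be the table fitted at budget $b^\circ$. For a fresh record, let $m(s)$ be the probability that its path visits $s$. We consider only states with $m(s)>0$. Let $Q(s,a)$ be the conditional mean loss of taking action $a$ at $s$ and following $\hat\varphi$ afterward. Put $V(s)=Q(s,\hat\varphi(s))$.

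Apply (9) to $\hat\varphi$ and to the table obtained by changing its action at $s$ to $a$. Since $\hat\varphi(s)$ minimizes the empirical loss, every allowed action $a$ satisfies
$$V(s)\le(1+3\xi)\,Q(s,a)+\frac{3\xi}{m(s)}.$$
Iterate this inequality, taking the actions of the strategy from Step 2. That strategy visits at most $S$ states, and it visits each $s$ with probability at most $m(s)$. By the Markov property and (8),
$$\mathcal L(\hat\varphi)\le(1+3\xi)^S\,(\mathcal L^\circ+3\xi S)\le4+O(\eta).$$

**Step 5: Budget selection.** Take $\eta$ to be a sufficiently small multiple of $\varepsilon$. By Step 4 and (9) at the initial state, budget $b^\circ$ would be accepted. So the algorithm halts at some $b\le b^\circ\le(1+\eta)\mathrm{OPT}$.

By (9) again, the accepted table has $\mathcal L\le4+\varepsilon/2+O(\eta)\le5$. Therefore $\mathrm{Cost}\le b\mathcal L\le(4+\varepsilon)\mathrm{OPT}$. By (6), $\mathrm{Err}\le\delta\mathcal L/\kappa\le5\delta/\kappa$. ∎

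### Proof of Proposition 3.4

Let $n=\lceil2\rho\rceil$ and $q=4C\,3^n\delta$. Let $\Pi_0$ be the point mass at the shape $(1)$. Let $\Pi_1$ give mass $1-q$ to $(1)$ and mass $q$ to $(2/3,1/3)$.

Then $\mathrm{OPT}(\Pi_0,\delta)=1$. Under $\Pi_1$, a majority vote of size depending only on $(\rho,C)$ has error at most $\delta$. So both hyper-priors belong to the class.

A rule with cost at most $\rho$ under $\Pi_0$ stops within $n$ unanimous samples with probability at least $1/2$. Under $\Pi_1$, its error is then at least $q3^{-n}/2>C\delta$. Thus no rule meets the requirements for both hyper-priors. The two laws of the history are within total variation distance $Mq$. Success probability $2/3$ under each forces $Mq\ge1/3$. ∎

### Proof of Theorem 4.1

The symbols in this proof are independent of those in Section 3. Fix $\eta=\varepsilon/100$. Choose $\ell$ large in terms of $(\eta,C)$, and then choose $B_0$ large and $\delta_0$ small. Put
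$$m=K-3,\qquad q=\frac{\delta e^\ell}4,\qquad n=\frac{(1-8\eta)B}q,\qquad\gamma^2=\frac{5\ell}{8n},\qquad r^2=\frac{32e^\ell m}{\eta^4n}.$$
We may assume $q\le1$, $\gamma\le\eta$, $\eta n\ge1$ and $\lceil2\ell\rceil+1\le\eta B$.

**Step 1: Many distinguishable tails.** Let $\mathcal X$ be a maximal $r$-separated subset, in Euclidean distance, of
$$\{x\in\mathbb R^m:\ (10m)^{-1/2}\ge x_1\ge\dots\ge x_m>0\}.$$
This region has volume $(10m)^{-m/2}/m!$, and a ball of radius $r$ has volume at most $(18/m)^{m/2}r^m$. Hence, for some $c_1=c_1(\varepsilon,C)>0$,
$$|\mathcal X|\ge(14mr)^{-m}\ge\Big(\frac{c_1B}{\delta K^3}\Big)^{m/2}.\tag{10}$$
Choose $c$ to be a sufficiently small multiple of $c_1$, depending on $\eta$. The assumption $K^3\le cB/\delta$ then gives
$$r\le\frac1{14},\qquad|\mathcal X|\ge\frac{24}{\eta^4},\qquad\eta|\mathcal X|\ge\Big(\frac{cB}{\delta K^3}\Big)^{m/2}.$$
It suffices to rule out $M\le\eta|\mathcal X|$.

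For $x\in\mathcal X$ and $g\in\{\gamma,\eta\gamma\}$, define the shape
$$\pi(x,g)=\Big(\tfrac25(1+g),\ \tfrac25(1-g),\ \tfrac15-\|x\|^2,\ x_1^2,\dots,x_m^2\Big).$$
Its coordinates are sorted because $\|x\|^2\le1/10$.

Let $Z\subseteq\mathcal X$ contain each point independently with probability $\eta^3$. Set $g(x)=\eta\gamma$ for $x\in Z$, and $g(x)=\gamma$ otherwise. The hyper-prior $\Pi_Z$ gives mass $1-q$ to the shape $(1)$ and mass $q/|\mathcal X|$ to each $\pi(x,g(x))$.

**Step 2: Knowing $Z$ makes the problem cheap.** We show that $|Z|\le2\eta^3|\mathcal X|$ implies $\mathrm{OPT}(\Pi_Z,\delta)\le B$. Use three phases, each with fresh samples.

1. Draw $\lceil2\ell\rceil+1$ samples. If they are unanimous, return their common answer.
2. Draw $\lceil\eta n\rceil$ samples. Sort the square roots of their empirical frequencies, padded with zeros to length $K$. Let $\hat x\in\mathcal X$ be the point nearest to the last $m$ coordinates.
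3. Compare the two most frequent answers of phase 2, and return the first to lead the other by $d=\lceil\ell/(2g(\hat x))\rceil$. Abstain if there is no such pair, or if the comparison has not ended within $2e^\ell n/\eta^2$ samples.

The shape $(1)$ is answered correctly in phase 1. On $\pi=\pi(x,g(x))$, phase 1 is unanimous with probability at most $2^{-2\ell}\le e^{-\ell}$.

The empirical distribution $\hat\pi$ of phase 2 satisfies
$$\mathbb E\|\sqrt{\hat\pi}-\sqrt\pi\|^2\le\sum_j\frac{\operatorname{Var}(\hat p_j)}{p_j}\le\frac{4m}{\eta n}.$$
By Markov's inequality, this distance is less than $r/2$ except with probability $\eta^3e^{-\ell}/2$. Sorting does not increase Euclidean distance. So outside this exceptional event, $\hat x=x$. Since $\sqrt{p_2}-\sqrt{p_3}>1/14$, the selected pair is then $\{a_1,a_2\}$.

In that case, consider phase 3 without its cap, and write $g=g(x)$. By the gambler's ruin formula, it errs with probability at most $\big(\frac{1-g}{1+g}\big)^d\le e^{-\ell}$. By Wald's identity, its mean length is at most
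$$\frac{5d}{4g}\le(1+\eta)\,n\,\frac{\gamma^2}{g^2}.$$
It therefore exceeds the cap with probability at most $e^{-\ell}$. The exceptional event adds at most $\eta n$ to the expected length of phase 3. Altogether $\mathrm{Err}\le4qe^{-\ell}=\delta$, and
$$\mathrm{Cost}\le\eta B+qn\big(2\eta+(1+\eta)(1+2\eta)+\eta\big)\le\eta B+(1-8\eta)(1+7\eta)B\le B.$$

**Step 3: Handling both gaps costs a factor four.** Fix a rule and put $\zeta=e^{-(1-\eta)\ell}$. Call $x$ *safe* if the rule's error is at most $\zeta$ on both $\pi(x,\gamma)$ and $\pi(x,\eta\gamma)$.

Let $P=\pi(x,\gamma)$. Let $P'$ be $\pi(x,\eta\gamma)$ with the labels $a_1,a_2$ exchanged. Writing $\mathrm{kl}$ for Bernoulli relative entropy,
$$\mathrm{KL}(P\|P')=\tfrac45\,\mathrm{kl}\Big(\tfrac{1+\gamma}2,\tfrac{1-\eta\gamma}2\Big)\le\frac{2(1+\eta)^2\gamma^2}{5(1-\gamma^2)}\le\tfrac25(1+\eta)^3\gamma^2.$$
We use the sequential change-of-measure inequality (Kaufmann et al., 2016, Lemma 1): for every event $E$ determined at the stopping time,
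$$\mathbb E_P[T]\,\mathrm{KL}(P\|P')\ge\mathrm{kl}\big(P(E),P'(E)\big).$$
Take $E$ to be the event of returning $a_1$. If $x$ is safe, then $P(E)\ge1-\zeta$. Since the rule sees only patterns, also $P'(E)\le\zeta$. For large $\ell$, the right side is at least $(1-\zeta)\log(1/\zeta)-\log2\ge(1-2\eta)\ell$. Thus every safe $x$ satisfies
$$\tau_{\pi(x,\gamma)}\ge4(1-5\eta)\,n.\tag{11}$$

**Step 4: Unseen tails defeat the learner.** Say that the learned rule *succeeds* if it has $\mathrm{Err}\le C\delta$ and $\mathrm{Cost}\le(4-\varepsilon)B$ under $\Pi_Z$. Condition on the history and on the learner's randomness. This fixes the rule. At least $(1-\eta)|\mathcal X|$ points have not appeared, and their memberships in $Z$ remain independent with probability $\eta^3$.

Suppose first that at least $\eta|\mathcal X|$ unseen points are unsafe. Each receives, with probability at least $\eta^3$, a gap at which the error exceeds $\zeta$. By a Chernoff bound, except with probability $\exp(-\eta^4|\mathcal X|/8)$,
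$$\mathrm{Err}\ge\frac{q\eta^4\zeta}2=\frac{\eta^4e^{\eta\ell}}8\,\delta>C\delta.$$

Otherwise, at least $(1-2\eta)|\mathcal X|$ unseen points are safe. Except with probability $\exp(-\eta^3|\mathcal X|/3)$, at most $2\eta^3|\mathcal X|$ of them lie in $Z$. Then (11) gives
$$\mathrm{Cost}\ge q(1-3\eta)\cdot4(1-5\eta)n\ge4(1-16\eta)B>(4-\varepsilon)B.$$

In both cases,
$$\mathbb P(\text{the rule succeeds})\le\exp(-\eta^4|\mathcal X|/8)\le e^{-3}.\tag{12}$$
On the other hand, Step 2 and a Chernoff bound show that $\Pi_Z\in\mathcal P(B,\delta,2/5)$ with probability at least $1-e^{-3}$. A competitive learner would succeed with probability at least $\frac23(1-e^{-3})$, contradicting (12).

This proves the first claim. For the second, take $K=\lfloor(cB/(e^2\delta))^{1/3}\rfloor$, which is at least $6$ when $\delta_0$ is small. The first claim gives $M\ge e^{K-3}$. ∎

### Proof of Corollary 4.2

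Use the preceding construction with $C+1$ in place of $C$ and with the final choice of $K$. Then $|\mathcal X|\ge\exp(c'(B/\delta)^{1/3})$.

Suppose an $L$-aggregated rule has $\mathrm{Err}\le C\delta$ and $\mathrm{Cost}\le(4-\varepsilon)B$. Forcing it to stop at $\bar n=\lceil4B/\delta\rceil$ adds at most $\delta$ to its error, so the truncated rule succeeds.

There are at most $2^{(\bar n+1)^L}$ truncated $L$-aggregated rules. By (12) with $M=0$, each succeeds with probability at most $\exp(-\eta^4|\mathcal X|/8)$ over $Z$. For small $c$ and large $B/\delta$, the union bound is below $1/2$. Hence some $\Pi_Z\in\mathcal P(B,\delta,2/5)$ admits no such rule. ∎

### Proof of Theorem 4.3

Let $\Gamma_n=\sum_\psi\sup_\pi\mathbb P_\pi(\psi)$, where the sum is over patterns $\psi$ of length $n$. The quantity $\log\Gamma_n$ is the worst-case pattern redundancy of IID sources. Acharya et al. (2013) prove that $\log\Gamma_n=\tilde\Theta(n^{1/3})$, with no restriction on the alphabet size.

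Put $\eta=\varepsilon/4$, $n=\lceil B/(\eta\delta)\rceil$ and $\xi=\eta/n$. A *marked pattern* $y$ is a pattern of length $n$ together with the identity of its block equal to $a_1$, if there is one. Then $\sum_y\sup_\pi\mathbb P_\pi(y)\le(n+1)\Gamma_n$.

Let $\hat\Pi$ be uniform on the past shapes. Bounding each variance by the second moment, and then applying Cauchy–Schwarz, gives
$$\mathbb E\sum_y\big|\mathbb P_{\hat\Pi}(y)-\mathbb P_\Pi(y)\big|\le\sum_y\sqrt{\frac{\mathbb P_\Pi(y)\sup_\pi\mathbb P_\pi(y)}M}\le\sqrt{\frac{(n+1)\Gamma_n}M}.$$
Take $M=\lceil9(n+1)\Gamma_n/\xi^2\rceil$. With probability at least $2/3$, the sum of absolute differences is at most $\xi$. On this event, consider any rule that stops by time $n$. Its errors under $\Pi$ and $\hat\Pi$ differ by at most $\xi\le\eta\delta$, and its costs differ by at most $n\xi=\eta$.

The learner minimizes the $\hat\Pi$-cost among such rules with $\hat\Pi$-error at most $(1+3\eta)\delta$. This is a finite linear program over mixtures of deterministic rules.

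Take any rule with $\Pi$-error at most $\delta$ and $\Pi$-cost at most $(1+\eta)\mathrm{OPT}$. Truncating it at $n$ adds at most $2B/n\le2\eta\delta$ to its error, so the truncated rule is feasible for the program. Hence the learner's rule has $\mathrm{Err}\le(1+4\eta)\delta$ and $\mathrm{Cost}\le(1+\eta)\mathrm{OPT}+2\eta\le(1+3\eta)\mathrm{OPT}$. ∎

### Proof of Theorem 2.1

Exact access can simulate sample access. For $\rho>4$, combine Theorem 3.2 with $\nu=1/3$, the bounds (4), and Proposition 3.4. For $1<\rho<4$, combine Theorems 4.1 and 4.3, using $\mathcal P(B,\delta,2/5)\subseteq\mathcal P(B,\delta,\beta)\subseteq\mathcal P(B,\delta,0)$. ∎

## B. Appendix: Proof of Auxiliary Results

### Proof of Lemma A.1

(a) Fix the pattern at stopping, a largest block, and another block of size $u\le n_1$. Take a labeling in which the second block is $a_1$ and the largest block is $a_j$. Exchanging these two labels preserves the pattern and multiplies the probability by $(p_1/p_j)^{n_1-u}\ge1$. This map is injective. Hence every largest block is at least as likely to be $a_1$ as any other block.

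(b) Exchanging $a_1$ and $a_j$ throughout a sample sequence preserves its pattern. Therefore, with the counts taken at stopping,
$$\mathbb P(\text{output}=a_j)=\mathbb E\big[\mathbf 1\{\text{output}=a_1\}\,(p_j/p_1)^{N_1-N_j}\big].$$
When $a_1$ is returned it is a leader, so the last factor is at most one. ∎

### Proof of Lemma A.2

Run the rule on the Poisson clock, and let $\sigma$ be the time of its last sample. Then $\mathbb E\sigma=\tau_\pi$.

On the data up to time $t$, the likelihood ratio for exchanging the rates of $a_1$ and $a_j$ is $\Lambda_j=\exp(-\theta_j(N_1(t)-N_j(t)))$. Since the rule sees only patterns,
$$\mathbb P(\sigma\le t,\ \text{output}=a_j)=\mathbb E\big[\mathbf 1\{\sigma\le t,\ \text{output}=a_1\}\,\Lambda_j\big].$$
Summed over $j\ge2$, the left side is at most $\alpha_\pi$. On $\mathcal E(t,\ell)^c$ we have $\sum_{j\ge2}\Lambda_j>e^{-\ell}$. Hence
$$\mathbb P\big(\mathcal E(t,\ell)^c,\ \sigma\le t,\ \text{output}=a_1\big)\le e^\ell\alpha_\pi.$$
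Adding $\mathbb P(\sigma>t)\le\tau_\pi/t$ and $\mathbb P(\text{output}\ne a_1)\le e^\ell\alpha_\pi$ proves the claim. ∎

### Proof of Lemma A.3

Put
$$\mu_j=tp_j,\qquad\mu=\mu_1,\qquad\Delta_j=\mu-\mu_j,\qquad\Delta=\tfrac12\sqrt{\mu\ell},\qquad a=2/\sqrt\eta.$$
The assumptions on $\ell$ and $\mu$ give
$$(2a+1)\sqrt\mu\le\eta\Delta,\qquad\Delta\le\eta\mu/4.\tag{13}$$
For $v\ge0$, define the Poisson rate function
$$I_j(v)=(\mu_j+v)\log\Big(1+\frac v{\mu_j}\Big)-v=v^2\int_0^1\frac{1-s}{\mu_j+sv}\,ds.$$
It is increasing and convex with $I_j(0)=0$, hence superadditive. The integral form shows that $I_j(v)/v^2$ is nonincreasing, and that it is at least $1/(2\mu)$ for $v\le\Delta_j$.

**Step 1: The hypothesis controls all challengers together.** Let $y_j=\mu+a\sqrt\mu-\ell/\theta_j$. By Chebyshev's inequality, $N_1(t)>\mu+a\sqrt\mu$ has probability at most $\eta/4$. The hypothesis on $\mathcal E(t,\ell)$ and independence then give $\prod_{j\ge2}\mathbb P(N_j(t)\le y_j)\ge\eta/2$. Consequently,
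$$\sum_{j\ge2}\mathbb P(N_j(t)>y_j)\le\log(2/\eta).$$
Each factor in the product is at least $\eta/2$, so Chebyshev's inequality also forces $y_j\ge\mu_j-a\sqrt\mu$. Define
$$v_j=y_j-\mu_j+(a+1)\sqrt\mu=\Delta_j-\ell/\theta_j+(2a+1)\sqrt\mu\ \ge\ \sqrt\mu .$$

The interval $(\mu_j+v_j-\sqrt\mu,\ \mu_j+v_j]$ contains at least $\sqrt\mu/2$ integers. Each such integer $i$ exceeds both $y_j$ and $\mu_j$, and is at most $2\mu$ by (13). From $i!\le e\sqrt i\,(i/e)^i$ we get
$$\mathbb P(N_j(t)=i)\ge\frac{e^{-I_j(v_j)}}{e\sqrt{2\mu}}.$$
Summing over these integers and then over $j$ yields
$$\sum_{j\ge2}e^{-I_j(v_j)}\le8\log(2/\eta).\tag{14}$$

**Step 2: The arithmetic–geometric mean inequality.** We claim that
$$2\sqrt{\mu\ell}\le(1+\eta)\Delta_j+\ell/\theta_j .$$
If $\Delta_j/\mu\le\eta/(1+\eta)$, then $\theta_j=-\log(1-\Delta_j/\mu)\le(1+\eta)\Delta_j/\mu$. The two terms on the right then have product at least $\mu\ell$, and the claim follows. Otherwise $(1+\eta)\Delta_j>\eta\mu\ge2\sqrt{\mu\ell}$.

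Adding $v_j$ and using (13) gives $4\Delta+v_j\le(2+\eta)\Delta_j+\eta\Delta$. Since $v_j\ge0$, this implies $\Delta_j\ge\Delta$, and then
$$2\sqrt{\mu\ell}+v_j\le(2+2\eta)\Delta_j.\tag{15}$$

**Step 3: Scaling time by $w$.** Put $V_j=(1-\eta)w\Delta_j-2\sqrt{w\mu\ell}$. By (15) and $w\ge w_0$,
$$V_j\ge\sqrt w\,v_j+\eta w\Delta_j.$$
The properties of $I_j$ now give
$$wI_j(V_j/w)\ge wI_j(v_j/\sqrt w)+wI_j(\eta\Delta_j)\ge I_j(v_j)+w\eta^2\ell/8.$$
By the Poisson Chernoff bound and (14),
$$\mathbb P\big(N_j(wt)\ge w\mu_j+V_j\text{ for some }j\ge2\big)\le8\log(2/\eta)\,e^{-w\eta^2\ell/8}.$$
The lower-tail bound gives $\mathbb P\big(N_1(wt)<w\mu-\eta w\Delta\big)\le e^{-w\eta^2\ell/8}$.

Outside these two events, $N_1(wt)\ge w\mu/2>4\ell$. The function $x-2\sqrt{\ell x}$ is positive and increasing for $x>4\ell$. So for every $j\ge2$,
$$N_1(wt)-2\sqrt{\ell N_1(wt)}\ge w\mu-\eta w\Delta-2\sqrt{w\mu\ell}\ge w\mu_j+V_j>N_j(wt).$$
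Thus $\mathcal W(wt,\ell)$ holds. Since $\eta^2\ell/8\ge12/\eta$ and $w\ge4$, the total failure probability is at most
$$\big(1+8\log(2/\eta)\big)\,e^{-12w/\eta}\le\eta e^{-w}.\qquad∎$$

### Proof of Lemma A.4

Take a count vector in the event on the left, with leader $a_j\ne a_1$. Put
$$u=N_j,\qquad x=\sqrt{\ell u},\qquad d=u-N_1\ge2x,\qquad h=\lceil x\rceil-1.$$
Move $h$ votes from $a_j$ to $a_1$. Since $2h<2x\le n_1-n_2$, the answer $a_j$ remains the unique leader.

The probability of the old vector divided by that of the new one is
$$\Big(\frac{p_j}{p_1}\Big)^h\prod_{i=0}^{h-1}\frac{N_1+1+i}{u-i}\le\exp\Big(-\sum_{i=0}^{h-1}\frac{d-1-2i}u\Big)=e^{-h(d-h)/u}\le e^{1-\ell}.$$
The last step uses $h(d-h)\ge x^2-(x-h)^2\ge\ell u-1$.

It remains to count preimages. The new vector determines $j$, and its leading count is $\lfloor u-\sqrt{\ell u}\rfloor+1$. We have $u\ge d\ge2\sqrt{\ell u}$, so $u\ge4\ell$. On this range, $u-\sqrt{\ell u}$ has derivative at least $3/4$. Hence at most two integers $u$ give the same new leading count, and each determines the old vector. Summing over count vectors and using $2e<6$ proves the lemma. ∎
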